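# AdaLinExp: Tight Problem-Dependent Regret for Opportunistic and Standard Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the optimal problem-dependent regret of linear contextual bandits whose contexts may depend on past observations. The result holds for every distribution of an observed variation factor that scales the regret of each slot. It is a single formula in the dimension $d$, the number of arms $K$, the gap $\Delta$, the horizon $T$, and the Lorenz curve of the variation factor.

For the standard problem, with a constant factor, $K\le d$ and $T\ge d\sqrt K/\Delta^2$, the optimal regret is
$$\tilde\Theta\big(\min\{d^2/\Delta,\ (Kd^2T/\Delta)^{1/3}\}\big).$$
Thus the $d^2/\Delta$ bound of LinUCB cannot be improved at long horizons, even with two arms. It is preceded by a regime in which the optimal regret grows like $T^{1/3}$.

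When the factor varies, opportunistic exploration can save a polynomial factor. With two arms and a uniformly distributed factor, the optimal regret is $\tilde\Theta(d/\Delta)$. The upper bounds are attained by a new algorithm, AdaLinExp, which does not know the gap.

## 1 Introduction

In a linear contextual bandit, a learner repeatedly chooses among arms described by context vectors, and mean rewards are linear in these vectors. If every suboptimal arm is worse than the best arm by at least $\Delta$, LinUCB has regret $\tilde O(d^2/\Delta)$, however the contexts are generated [Dani et al., 2008; Li et al., 2010; Abbasi-Yadkori et al., 2011].

Guo, Wang and Liu [2019] observed that mistakes often cost more at some times than at others. In their *opportunistic* model, the regret of slot $t$ is multiplied by a variation factor $L_t$ that the learner sees before acting. In both of their applications, the contexts can also depend on earlier rewards.

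**Motivating scenario 1: recommendation with feedback.** The value of a click changes with the season and the customer. The few candidate items shown to the learner are often chosen by a retrieval model trained on the same click logs.

**Motivating scenario 2: iterative network tuning.** A poor configuration does little harm under light traffic. New candidate configurations are usually proposed after inspecting earlier measurements.

**The problem-dependent question.** Guo et al. proved regret bounds for LinUCB and for their algorithm AdaLinUCB. The second has a smaller leading coefficient in $T$, but both are at least quadratic in $d$, and no lower bound was given. This leaves two questions. Is $d^2/\Delta$ the true cost of learning when there are few arms? How much of that cost can be avoided by exploring at cheap times?

**Contributions.** We answer both questions. Normalize $\mathbb E[L_t]=1$, and let $G(q)$ be the share of this mean carried by the cheapest fraction $q$ of slots. Put $\kappa=\min\{K,d\}$. For $T\ge d\sqrt\kappa/\Delta^2$ and $\Delta$ below an absolute constant, we prove that the minimax regret over problems with gap $\Delta$ is, up to logarithmic factors,

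$$
\Psi(\Delta)=\sup_{0<q\le1}\ \min\left\{T\Delta\,G(q),\ \frac{d\sqrt{\kappa\,G(q)}}{q\Delta},\ \frac{d^2G(q)}{q\Delta}\right\}. \tag{1}
$$

For two arms and long horizons, this gives the following rates.

| Variation factor | Optimal regret, up to logarithms |
|---|---|
| Constant (the standard problem) | $d^2/\Delta$ |
| Binary, with low value $\omega$ taken with fixed probability | $(d+\omega d^2)/\Delta$ |
| $\mathbb P(L_t\le x)\asymp x^\gamma$ near $0$, with $\gamma>1$ | $d^{2\gamma/(\gamma+1)}/\Delta$ |
| $\mathbb P(L_t\le x)\asymp x^\gamma$ near $0$, with $\gamma\le1$ | $d/\Delta$ |

To our knowledge, both the lower bound and the $T^{1/3}$ upper bound are new already for the standard problem. The algorithm that attains (1) takes exponential time. A polynomial-time variant attains the first two rows of the table.

## 2 Related Work

Opportunistic bandits were introduced by Wu et al. [2018] and extended to linear payoffs by Guo et al. [2019]. The latter analysis assumes finitely many context values and a single context that is optimal in every slot. We make neither assumption.

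When the contexts are fixed in advance, the layered algorithms of Auer [2002] and Chu et al. [2011] have regret $\tilde O(\sqrt{dT})$. Summing their layer sizes gives $\tilde O(d/\Delta)$ under a gap. For i.i.d. contexts from a finite set, Hao et al. [2020] obtain asymptotically optimal regret. Our lower bound shows that adaptive contexts cost a further factor $d$.

For adaptive contexts, SquareCB has regret $\tilde O(\sqrt{KdT})$ [Foster and Rakhlin, 2020]. The closest result to ours is by Jin [2026], who shows that the gap-free minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $2\le K\le d$. That rate is the boundary case $T\Delta^2=d\sqrt K$ of (1), and we claim no novelty for it. The usual correspondence between $\sqrt{CT}$ and $C/\Delta$ would suggest a problem-dependent rate of $d\sqrt K/\Delta$. We show that this suggestion fails for the standard problem. A similar $d^2$ dependence appears in upper bounds for selective sampling against adaptive adversaries [Dekel et al., 2012].

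Our proofs use several existing ideas.

- The nested candidate sets follow Auer [2002], and the mixture supermartingale follows Abbasi-Yadkori et al. [2011].
- Experts indexed by the mistakes of an online algorithm are due to Ben-David et al. [2009]; see Rakhlin et al. [2015] for real-valued classes.
- Pairwise tests between experts are used for online learning with noisy labels by Wu et al. [2024].
- Adaptive designs are known to inflate estimation error by a factor that depends on the dimension [Lattimore, 2023].
- Hiding a good option among many bad ones that must be tried is the mechanism of apple tasting [Helmbold et al., 2000] and of the lower bounds of Foster et al. [2021].

## 3 System Model

We write $\|x\|_A^2=x^\top Ax$ and $\ell=\log(dKT)$, where $d,K,T\ge2$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ell$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

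In slot $t$, the environment presents a set $\mathcal D_t\subseteq\{1,\dots,K\}$ of arms with context vectors $x_{t,a}\in\mathbb R^d$. The contexts may depend on the unknown parameter $\theta_\star$ and on all earlier contexts, variation factors, actions and rewards. Next, the variation factor $L_t\ge0$ is drawn from a distribution $F$, independently of everything so far. The learner sees the contexts and $L_t$, and pulls an arm $a_t$. Writing $x_t=x_{t,a_t}$, it observes the nominal reward
$$r_t=\langle x_t,\theta_\star\rangle+\eta_t .$$

The gap of arm $a$ is $\Delta_{t,a}=\max_{a'\in\mathcal D_t}\langle x_{t,a'}-x_{t,a},\theta_\star\rangle$. The regret with respect to the actual reward is
$$\tilde R(T)=\mathbb E\sum_{t=1}^T L_t\,\Delta_{t,a_t}.$$
An environment *has gap* $\Delta$ if every nonzero $\Delta_{t,a}$ is at least $\Delta$.

The learner knows $d$, $K$, $T$ and $F$. We scale the variation factor so that $\mathbb E[L_t]=1$. Its *Lorenz curve* is
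$$G(q)=\int_0^qF^{-1}(u)\,du,\qquad 0\le q\le1 .$$
The standard problem has $L_t\equiv1$ and $G(q)=q$.

The *rank* $V_t$ of a slot is drawn uniformly from $[F(L_t^-),F(L_t)]$. It is uniform on $[0,1]$, and $L_t=F^{-1}(V_t)$ almost surely.

## 4 Adaptive Linear Experts

Let $A_t=I_d+\sum_{s\le t}x_sx_s^\top$. The *width* of a vector $x$ in slot $t$ is $\|x\|_{A_{t-1}^{-1}}$.

An adaptive environment can make ridge regression err by far more than the width. However, we will see that about $dw^2/\varepsilon^2$ corrections suffice to remove all errors of size $\varepsilon$ on arms of width $w$. AdaLinExp treats each short list of corrections as an expert and uses cheap slots to compare the experts. Narrower arms need shorter lists, so exploration can become more selective as the widths shrink.

Set
$$\Gamma=d\log(1+T),\qquad \beta^2=d+\Gamma+2\log T,\qquad Y=1+\sqrt{2\log(128dT)} .$$
Let $J=\lceil\log_2T\rceil$ and $\varepsilon_j=2^{-j}$. We call $j\in\{1,\dots,J\}$ a *scale*.

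**Cells.** Let $S$ be a set of arms with largest width $w$. Its *level* at scale $j$ is $0$ if $16\beta^2w^2/\varepsilon_j^2<1$. Otherwise it is the number $k\in\{1,2,4,\dots\}$ with
$$k\le 16\beta^2w^2/\varepsilon_j^2<2k. \tag{2}$$
A *cell* is a pair $(j,k)$. Widths will be at most $1$, so each scale has $O(\ell)$ cells.

**Experts.** An expert maintains a vector $v$, initially $0$. At the end of every slot it takes the ridge step
$$v\leftarrow v+A_t^{-1}x_t\big(r_t-\langle x_t,v\rangle\big). \tag{3}$$
A *correction* at scale $j$ is a triple $(t,a,s)$ with $s=\pm1$. It is executed in slot $t$, before the pull, as
$$v\leftarrow v+\frac{s\,\varepsilon_j}{4}\cdot\frac{A_{t-1}^{-1}x_{t,a}}{\|x_{t,a}\|^2_{A_{t-1}^{-1}}}. \tag{4}$$
It is ignored if arm $a$ is absent or has the zero context.

For $k\ge1$, cell $(j,k)$ has one expert for every ordered list of fewer than $2k$ corrections. Hence it has at most $(2KT)^{2k}$ experts. Cell $(j,0)$ has only the empty list. Expert $e$ predicts $f_e(a)=\langle x_{t,a},v\rangle$, clipped to $[-1,1]$. Each cell keeps a probability vector $(p_e)$ over its experts, initially uniform.

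**Thresholds.** Let $q_{j,0}=0$. For $k\ge1$, let $q_{j,k}$ be the largest $q\in(0,1]$ such that
$$G(q)\min\Big\{T\varepsilon_j^2,\ \frac{d^2}{kq}\Big\}\le\frac{\kappa k}{q}. \tag{5}$$
The left side measures the cost of exploring in the cheapest fraction $q$ of slots. The right side measures the cost of the errors made in the meantime.

**Exploration.** We use the theorem of Kiefer and Wolfowitz [1960]. It states that a finite set of vectors spanning a space of dimension $n$ carries a distribution whose second-moment matrix $Q$ has that space as its range and satisfies $x^\top Q^+x\le n$ on the set.

Let $\pi_S$ be the equal mixture of this distribution on $S$ and the point mass on a widest arm of $S$. Its second-moment matrix $Q$ satisfies $x_{t,a}^\top Q^+x_{t,a}\le2\kappa$ for all $a\in S$. After pulling $a_t\sim\pi_S$, put
$$\hat r(a)=x_{t,a}^\top Q^+x_t\,\bar r_t,$$
where $\bar r_t$ is $r_t$ clipped to $[-Y,Y]$.

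For two prediction vectors $f,f'$ on $S$, let $a$ be the first arm maximizing $|f(a)-f'(a)|$. Define
$$
M(f,f')=\mathbb 1\Big\{|f(a)-f'(a)|>\tfrac34\varepsilon_j\Big\}\ \operatorname{sgn}\big(f(a)-f'(a)\big)\Big(\hat r(a)-\frac{f(a)+f'(a)}2\Big).
$$
The weights of the cell being explored are updated by
$$p_e\leftarrow p_e\Big(1+\lambda_j\sum_{e'}p_{e'}M(f_e,f_{e'})\Big),\qquad \lambda_j=\frac{\varepsilon_j}{320\kappa Y}. \tag{6}$$
Since $M$ is antisymmetric and $|M|\le3\kappa Y$, the new weights are positive and sum to one.

**Algorithm 1 (AdaLinExp).** In each slot $t=1,\dots,T$:

1. Observe the contexts. Every expert executes its corrections for slot $t$, in list order. Set $S_1=\mathcal D_t$.
2. For $j=1,\dots,J$, let $k_j$ be the level of $S_j$ at scale $j$. Draw an expert from the weights of cell $(j,k_j)$, call its predictions $f_j$, and set
$$S_{j+1}=\{a\in S_j:\ f_j(a)\ge\max_{a'\in S_j}f_j(a')-2\varepsilon_j\}.$$
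3. Observe $L_t$, draw its rank $V_t$, and draw a scale $i$ uniformly.
4. If $V_t<q_{i,k_i}$, *explore* cell $(i,k_i)$: pull $a_t\sim\pi_{S_i}$ and apply (6) to that cell. Otherwise pull any arm in $S_{J+1}$.
5. Every expert takes the ridge step (3).

## 5 Performance Analysis

We use the following assumptions throughout.

i. Conditionally on everything that precedes it, $\eta_t$ is 1-sub-Gaussian: $\mathbb E[e^{\zeta\eta_t}]\le e^{\zeta^2/2}$ for all real $\zeta$.

ii. $\|x_{t,a}\|_2\le1$ and $\|\theta_\star\|_2\le\sqrt d$.

iii. $|\langle x_{t,a},\theta_\star\rangle|\le1$.

### 5.1 Problem-Dependent Bounds

**Theorem 1.** *Suppose $T\Delta^2\ge d\sqrt\kappa$. In every environment, AdaLinExp satisfies*
$$\mathbb E\sum_{t=1}^TL_t\,\Delta_{t,a_t}\mathbb 1\{\Delta_{t,a_t}\ge\Delta\}\le C\ell^5\,\Psi(\Delta).$$
*In particular, $\tilde R(T)\le C\ell^5\Psi(\Delta)$ if the environment has gap $\Delta$.*

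*Proof Sketch.* Consider cell $(j,k)$ and write $\varepsilon=\varepsilon_j$. A correction in the right direction lowers $\|v-\theta_\star\|_A^2$ by $\tilde\Omega(d/k)$, while all ridge steps together raise it by only $\tilde O(d)$. So one expert of the cell is accurate whenever the cell is used.

Exploring at rate $q$ then leads to $\tilde O(\kappa k/(q\varepsilon^2))$ prediction errors. It also shrinks the widths, so the cell is used only $\tilde O(d^2/(kq\varepsilon^2))$ times. Each use costs at most $O(\varepsilon G(q))$ for exploration. Rule (5) balances the two costs. The full proof is in Appendix B.

**Theorem 2.** *There are absolute constants $c,\Delta_0>0$ with the following property. Let $\Delta\le\Delta_0$ and $T\Delta^2\ge d\sqrt\kappa$. For every $F$ and every algorithm, even one that knows $\Delta$, there is an environment with gap $\Delta$ and standard Gaussian noise in which*
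$$\tilde R(T)\ge\frac{c}{\log d}\,\Psi(\Delta).$$

*Proof Sketch.* Draw the parameter from a Gaussian prior and divide time into blocks. Each block offers a safe arm and several risky arms in random directions. The risky arms are normally worse than the safe arm.

Occasionally the environment *plants* a risky arm that is correlated with the current posterior error, which makes it the best arm. The whitened posterior error is a standard Gaussian vector, so a planted arm looks exactly like a random one. The learner must therefore test blocks quickly or miss the planted arms. The posterior stays wide enough to hide $k$ planted arms for about $d^2/(k\Delta^2)$ pulls. The full proof is in Appendix C.

**Remark 1.** Let $\Delta_T=(d\sqrt\kappa/T)^{1/2}$ be the smallest gap covered by the theorems. Then $\Psi(\Delta_T)=T\Delta_T=\kappa^{1/4}\sqrt{dT}$, and pulls with smaller gaps cost at most $T\Delta_T$ in total. Hence, when $\Delta_T\le\Delta_0$, the gap-free minimax regret is $\tilde\Theta(\kappa^{1/4}\sqrt{dT})$ for every $F$. Opportunistic exploration gives no polynomial gain in the gap-free worst case.

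### 5.2 Regret under Binary-Valued Variation

**Corollary 1.** *Suppose $L_t$ takes two values, and the lower value $\omega\in[0,1)$ has probability $\rho$. Up to factors depending only on $\rho$, for $T\Delta^2\ge d\sqrt\kappa$,*
$$\Psi(\Delta)\asymp\frac{d\sqrt\kappa}{\Delta}+\min\left\{\frac{\omega d^2}{\Delta},\ \Big(\frac{\omega^2\kappa d^2T}{\Delta}\Big)^{1/3}\right\}.$$

**Remark 2.** In the notation of Guo et al. [2019], $\omega=\epsilon_0/\bar L$. Their bound for the cheap slots has order $\epsilon_0d^2/\Delta$, and Corollary 1 shows that such a term is unavoidable for general contexts at long horizons. Their bound for the expensive slots contains a term of order $Nd^2/\Delta$, where $N$ is the number of context values. The optimal counterpart is $d\sqrt\kappa/\Delta$.

### 5.3 Regret under Continuous Variation

**Corollary 2.** *Suppose $F(x)\asymp x^\gamma$ as $x\downarrow0$, as for a rescaled beta distribution. Let $T\Delta^2\ge d\sqrt\kappa$. Up to factors depending only on $F$, we have $\Psi(\Delta)\asymp d\sqrt\kappa/\Delta$ if $0<\gamma\le1$. If $\gamma>1$, then*
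$$\Psi(\Delta)\asymp\frac{d\sqrt\kappa}{\Delta}\,\min\left\{\Big(\frac{T\Delta^2}{d\sqrt\kappa}\Big)^{\frac{\gamma-1}{3\gamma+1}},\ \Big(\frac d{\sqrt\kappa}\Big)^{\frac{\gamma-1}{\gamma+1}}\right\}.$$

**Remark 3.** The uniform distribution lies exactly at the transition $\gamma=1$. It offers no free slots. Nevertheless, up to logarithms, it is as useful as having half of all slots free.

### 5.4 The Standard Problem and LinUCB

**Corollary 3.** *If $L_t\equiv1$ and $T\Delta^2\ge d\sqrt\kappa$, then*
$$\Psi(\Delta)=\min\left\{\frac{d^2}{\Delta},\ \Big(\frac{\kappa d^2T}{\Delta}\Big)^{1/3}\right\}.$$
*If moreover $\Delta\le\Delta_0$ and $T\ge d^4/(\kappa\Delta^2)$, every algorithm has regret at least $cd^2/\Delta$ in some environment with gap $\Delta$ and $\|\theta_\star\|_2\le1$.*

**Remark 4.** The problem-dependent bound of LinUCB is therefore optimal up to logarithms at long horizons, already for $K=2$. For $K\le d$ and $d\sqrt K\ll T\Delta^2\ll d^4/K$, Theorem 1 improves polynomially on both earlier guarantees, $d^2/\Delta$ and $K^{1/4}\sqrt{dT}$.

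### 5.5 Discussions on Computation

AdaLinExp has exponentially many experts. For a fixed $q\in(0,1]$, define its *ridge variant* by three changes:

- every cell keeps only the empty list, so all predictions come from ridge regression;
- the Kiefer–Wolfowitz distribution in $\pi_S$ is replaced by the uniform distribution on $S$;
- $q_{j,k}=q$ for all $k\ge1$.

**Theorem 3.** *The ridge variant runs in polynomial time. In every environment with gap $\Delta$, it satisfies*
$$\tilde R(T)\le C\ell^5\,\frac{d^2G(q)+Kd}{q\Delta}.$$

Under binary-valued variation, the choice $q=\rho$ gives $\tilde O\big((\omega d^2+Kd/\rho)/\Delta\big)$. For fixed $K$ and $\rho$, this is optimal at long horizons. The corollaries and Theorem 3 are proved in Appendix D.

## 6 Conclusions

We characterized the problem-dependent minimax regret of linear contextual bandits with adaptive contexts, for every distribution of the exploration cost. With a constant cost, two arms already force regret $d^2/\Delta$. Most of this regret can be attributed to testing arms that are probably bad, and a varying cost can reduce the total to as little as $d\sqrt\kappa/\Delta$. We leave open the exact logarithmic factors, adaptation to an unknown $F$, and whether (1) can always be attained in polynomial time.

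## A Preparatory Results for Analysis

**Lemma 1.** *The function $G$ is continuous, nondecreasing and convex, with $G(0)=0$ and $G(1)=1$. Hence $G(q)/q$ is nondecreasing and at most $1$. Moreover,*
$$\mathbb E[L_t\mathbb 1\{V_t<q\}]=G(q),\qquad \mathbb E[L_t\mathbb 1_E]\ge G(\mathbb P(E))\ \text{ for every event }E.$$

*Proof.* We have $L_t=F^{-1}(V_t)$, where $F^{-1}$ is nonnegative and nondecreasing with integral $1$. This gives every claim but the last. For the last, write $\mathbb E[L_t\mathbb 1_E]=\int_0^1F^{-1}(u)\,\mathbb P(E\mid V_t=u)\,du$. Among $[0,1]$-valued weights with integral $\mathbb P(E)$, this is minimized by the indicator of $[0,\mathbb P(E)]$. ∎

In particular, the threshold in (5) exists, and (5) is an equality at $q_{j,k}$ whenever $q_{j,k}<1$.

For $k\ge1$ and $q\in(0,1]$, define
$$\psi(\Delta,k,q)=\min\left\{T\Delta G(q),\ \frac{d^2G(q)}{kq\Delta},\ \frac{\kappa k}{q\Delta}\right\}.$$

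**Lemma 2.**

1. *We have $\psi(\Delta,k,q)\le\Psi(\Delta)$. With $k_q=\max\{1,d\sqrt{G(q)/\kappa}\}\le d$, we have $\sup_q\psi(\Delta,k_q,q)=\Psi(\Delta)$.*
2. *If $T\Delta^2\ge d\sqrt\kappa$, then $d\sqrt\kappa/\Delta\le\Psi(\Delta)\le d^2/\Delta$, and $\Psi(\varepsilon)\le8\Psi(\Delta)$ for all $\varepsilon\ge\Delta/8$.*

*Proof.* 1. The minimum of the last two terms of $\psi$ is at most their geometric mean $d\sqrt{\kappa G(q)}/(q\Delta)$. It is also at most $d^2G(q)/(q\Delta)$. At $k=k_q$, the first bound is attained if $d^2G(q)\ge\kappa$, and the second is attained otherwise.

2. The lower bound follows by taking $q=1$, and the upper bound from $G(q)\le q$. For $\varepsilon\in[\Delta/8,\Delta]$, compare (1) term by term.

Now let $\varepsilon=s\Delta$ with $s>1$, and fix $q$. If $sq\le1$, then $G(sq)\ge sG(q)$. So each term of (1) at $(\varepsilon,q)$ is at most the corresponding term at $(\Delta,sq)$. If $sq>1$, the middle term at $(\varepsilon,q)$ is at most $d\sqrt\kappa/\Delta\le\Psi(\Delta)$. ∎

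Let $w_t=\|x_t\|_{A_{t-1}^{-1}}\le1$. Since $\det A_t=(1+w_t^2)\det A_{t-1}$ and $A_T\preceq(1+T)I_d$,
$$\sum_{t=1}^Tw_t^2\le2\log\det A_T\le2\Gamma. \tag{7}$$

Call a correction (4) *justified* if $s\langle x_{t,a},\theta_\star-v\rangle>\varepsilon_j/4$ when it is executed. Its *charge* is $\varepsilon_j^2/(16w^2)$, where $w$ is the width of $x_{t,a}$.

**Lemma 3.** *Let $v$ start at $0$, take every ridge step, and undergo only justified corrections. The corrections of slot $t$ may depend on $\theta_\star$ and on anything that precedes $\eta_t$. With probability at least $1-1/T$, the total charge of all corrections is at most $\beta^2$.*

*Proof.* Consider the potential $\|\theta_\star-v\|_A^2$, where $A$ is the current design matrix. It is nonnegative and initially at most $d$. A justified correction changes it by
$$-\frac{\varepsilon_j\,s\langle x_{t,a},\theta_\star-v\rangle}{2w^2}+\frac{\varepsilon_j^2}{16w^2}\le-\frac{\varepsilon_j^2}{16w^2}.$$
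So the potential drops by at least the charge.

Let $v$ and $v'$ be the vectors before and after the ridge step of slot $t$, and put $b_t=\langle x_t,\theta_\star-v\rangle$. Then
$$A_t(\theta_\star-v')=A_{t-1}(\theta_\star-v)-\eta_tx_t .$$
By the Sherman–Morrison formula, the potential changes by
$$\delta_t=\frac{w_t^2\eta_t^2-2b_t\eta_t-b_t^2}{1+w_t^2}. \tag{8}$$
A Gaussian integral over an auxiliary variable $\zeta\sim N(-b_t,w_t^2)$ gives
$$\frac{e^{\delta_t/2}}{\sqrt{1+w_t^2}}=\mathbb E_\zeta\, e^{\zeta\eta_t-\zeta^2/2}.$$
By assumption i, the right side has conditional mean at most $1$. Thus $\exp(\frac12\sum_{s\le t}\delta_s)/\sqrt{\det A_t}$ is a nonnegative supermartingale starting at $1$.

By Ville's inequality, with probability at least $1-1/T$ we have $\sum_{s\le t}\delta_s\le\Gamma+2\log T$ for all $t$. On this event the total charge is at most $d+\Gamma+2\log T=\beta^2$. ∎

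## B Proof for Theorem 1

Cell $(j,k)$ is *active* in a slot if $k_j=k$. It *errs* if it is active and $|f_j(a)-\langle x_{t,a},\theta_\star\rangle|>\varepsilon_j$ for some $a\in S_j$. We use three quantities:

- $N_{j,k}$ is the expected number of slots in which the cell is active;
- $\mathrm{Err}_{j,k}$ is the expected number of slots in which it errs;
- $\mathrm{Cost}_{j,k}$ is the expected sum of $L_t$ over the slots in which it is explored.

The variables in step 3 are independent of steps 1 and 2. So an active cell is explored with conditional probability $q_{j,k}/J$, and Lemma 1 gives
$$\mathrm{Cost}_{j,k}=N_{j,k}\,G(q_{j,k})/J. \tag{9}$$
We may assume $\Delta\le2$, since no gap exceeds $2$.

### B.1 Decomposing the regret

Suppose no scale below $j$ errs in slot $t$. Then $S_j$ contains an optimal arm, and all its arms have gap at most $8\varepsilon_j$. This is clear for $j=1$. For the induction step, if $f_j$ is $\varepsilon_j$-accurate on $S_j$, then step 2 keeps the optimal arm, and every arm it keeps has gap at most $4\varepsilon_j=8\varepsilon_{j+1}$.

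Let $j$ be the first scale that errs or is explored in slot $t$, with $j=J+1$ if there is none. The sets are nested, so $a_t\in S_j$ and $\Delta_{t,a_t}\le8\varepsilon_j$. Errors in slot $t$ are independent of $L_t$, and $8\varepsilon_{J+1}\le4/T$. Therefore
$$
\mathbb E\sum_tL_t\Delta_{t,a_t}\mathbb 1\{\Delta_{t,a_t}\ge\Delta\}\le4+\sum_{j\le J:\ 8\varepsilon_j\ge\Delta}\ \sum_k8\varepsilon_j\big(\mathrm{Err}_{j,k}+\mathrm{Cost}_{j,k}\big). \tag{10}
$$

In the next two lemmas we fix a cell and write $\varepsilon=\varepsilon_j$, $q=q_{j,k}$ and $\lambda=\lambda_j$.

### B.2 How often a cell is active

**Lemma 4.** *For $k\ge1$, we have $N_{j,k}\le C\ell^3\min\{T,\ d^2/(kq\varepsilon^2)\}$.*

*Proof.* In an active slot, a widest arm of $S_j$ is pulled with conditional probability at least $q/(2J)$. By (2), its squared width is at least $k\varepsilon^2/(16\beta^2)$. Taking expectations in (7) gives
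$$N_{j,k}\le\frac{64J\beta^2\Gamma}{kq\varepsilon^2}.$$
Finally, $J\beta^2\Gamma\le C\ell^3d^2$ and $N_{j,k}\le T$. ∎

### B.3 How often a cell errs

**Lemma 5.** *We have $\mathrm{Err}_{j,0}\le1$. For $k\ge1$, we have $\mathrm{Err}_{j,k}\le1+C\ell^3\kappa k/(q\varepsilon^2)$.*

*Proof.* **An ideal estimator.** For the analysis, define a vector that starts at $0$ and takes every ridge step. Whenever the cell is active, it executes justified corrections on arms of $S_j$, lowest index first, until none is available. This terminates because each correction lowers a nonnegative potential by at least $\varepsilon^2/16$. Its clipped predictions $f^\star$ are then within $\varepsilon/4$ of the true means on $S_j$.

If $k=0$, every charge exceeds $\beta^2$. By Lemma 3, with probability at least $1-1/T$ no correction is ever made. The ideal estimator is then the only expert of the cell, and the cell never errs. This proves the first claim.

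If $k\ge1$, every charge exceeds $\beta^2/(2k)$ by (2). So with probability at least $1-1/T$, fewer than $2k$ corrections are made in total.

Let $\chi_t$ indicate that the cell is active in slot $t$ and that fewer than $2k$ corrections have been made up to and including that slot. Let $P_t$ be the current weight of the *far* experts, meaning those with $\max_{a\in S_j}|f_e(a)-f^\star(a)|>3\varepsilon/4$. The cell can err only if a far expert is drawn. Hence
$$\mathrm{Err}_{j,k}\le1+\mathbb E\sum_t\chi_tP_t. \tag{11}$$

**A bound on the total gain.** When the cell is explored in slot $t$, put $X_t=\sum_ep_eM(f^\star,f_e)$. Consider the last slot with $\chi_t=1$. The corrections made by the ideal estimator up to that slot form the list of an expert. This expert predicts $f^\star$ in every active slot up to then. Its weight starts at no less than $(2KT)^{-2k}$ and never exceeds $1$. So on every sample path,
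$$\sum_t\chi_t\mathbb 1\{\text{the cell is explored in slot }t\}\log(1+\lambda X_t)\le2k\log(2KT). \tag{12}$$

**The gain in one slot.** Condition on everything before $a_t$ is drawn, in a slot where the cell is explored. Without clipping, $\hat r(a)$ would be unbiased for $\langle x_{t,a},\theta_\star\rangle$. We have $|x_{t,a}^\top Q^+x_t|\le2\kappa$ and $\varepsilon\ge1/(2T)$. So clipping changes the mean of $\hat r(a)$ by at most
$$2\kappa\int_{Y-1}^\infty2e^{-u^2/2}\,du\le4\kappa e^{-(Y-1)^2/2}\le\frac\varepsilon{16}.$$
Also $\mathbb E[\bar r_t^2\mid a_t]\le2$, which gives $\mathbb E[\hat r(a)^2]\le2\,x_{t,a}^\top Q^+x_{t,a}\le4\kappa$.

For a far expert $e$, it follows that
$$\mathbb E\,M(f^\star,f_e)\ge\frac{3\varepsilon}8-\frac\varepsilon4-\frac\varepsilon{16}=\frac\varepsilon{16},\qquad \mathbb E\,M(f^\star,f_e)^2\le8\kappa+2\le10\kappa .$$
For every other expert, $M(f^\star,f_e)=0$. Thus $\mathbb EX_t\ge P_t\varepsilon/16$, and $\mathbb EX_t^2\le10\kappa P_t$ by Jensen's inequality.

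We have $|\lambda X_t|\le1/2$, and $\log(1+u)\ge u-u^2$ in that range. Therefore
$$\mathbb E\log(1+\lambda X_t)\ge\lambda P_t\Big(\frac\varepsilon{16}-10\kappa\lambda\Big)\ge\frac{\lambda\varepsilon P_t}{32}.$$

Both $\chi_t$ and $P_t$ are determined before step 3. Taking expectations in (12) gives
$$\frac qJ\cdot\frac{\lambda\varepsilon}{32}\ \mathbb E\sum_t\chi_tP_t\le2k\log(2KT).$$
Substituting $\lambda=\varepsilon/(320\kappa Y)$ and using (11) completes the proof. ∎

### B.4 Combining the results

Fix a cell with $k\ge1$. By (5) and Lemma 2,
$$\varepsilon\,G(q)\min\Big\{T,\frac{d^2}{kq\varepsilon^2}\Big\}=\psi(\varepsilon,k,q)\le\Psi(\varepsilon).$$
With (9) and Lemma 4, this gives $\varepsilon\,\mathrm{Cost}_{j,k}\le C\ell^3\Psi(\varepsilon)$. For the errors there are two cases.

- If $q=1$, then $G(q)=1$, so $\varepsilon\,\mathrm{Err}_{j,k}\le\varepsilon N_{j,k}\le C\ell^3\Psi(\varepsilon)$.
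- If $q<1$, then (5) is an equality, so $\kappa k/(q\varepsilon)=\psi(\varepsilon,k,q)$. Lemma 5 gives $\varepsilon\,\mathrm{Err}_{j,k}\le1+C\ell^3\Psi(\varepsilon)$.

Cells of level $0$ have no cost and at most one expected error. The sum (10) has $O(\ell^2)$ terms. By Lemma 2, each has $\Psi(\varepsilon_j)\le8\Psi(\Delta)$, and $\Psi(\Delta)\ge1$. Theorem 1 follows. ∎

## C Proof for Theorem 2

We take $\Delta_0=10^{-6}$ and make no attempt to optimize constants. The main step is the following.

**Proposition 1.** *There are absolute constants $c>0$, $c_0\in(0,\frac12]$ and $d_0\ge3$ with the following property. Let $d\ge d_0$, $\Delta\le\Delta_0$, $q\in(0,1]$ and $1\le k\le c_0d/\log d$. Every algorithm has $\tilde R(T)\ge c\,\psi(\Delta,k,q)$ in some environment with gap $\Delta$, standard Gaussian noise and $\|\theta_\star\|_2\le\sqrt k$.*

### C.1 The construction

Put $D=d-1$ and $K'=\kappa-1$, and let
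$$\alpha^2=\frac1{400k},\qquad\sigma=\frac{200\Delta}{\alpha\sqrt D},\qquad H=10\sigma\sqrt D=4\cdot10^4\sqrt k\,\Delta .$$
Define a cap $m$, a block length $\tau$, a number of blocks $B$ and a planting probability $p$ by
$$m=\Big\lfloor\frac{K'}{4\cdot10^8\Delta^2}\Big\rfloor,\quad \tau=\min\Big\{T,\Big\lfloor\frac m{8q}\Big\rfloor\Big\},\quad B=\Big\lfloor\min\Big\{\frac T\tau,\frac D{\sigma^2m}\Big\}\Big\rfloor,\quad p=\min\Big\{\frac12,\frac kB\Big\}.$$
Here $m\ge2500$, and $D/(\sigma^2m)$ lies between $25D^2/(kK')$ and $50D^2/(kK')$. Since $k,K'\le D$, we have $1\le B\le50d^2$.

We first describe an idealized process, which may violate the assumptions. Treat the algorithm as a deterministic function of its observations and a random seed. Extend it arbitrarily to observations that violate the assumptions.

Draw $\vartheta\sim N(0,\sigma^2I_D)$ and set $\theta_\star=(4H,\vartheta)$. The first $B\tau$ slots form $B$ blocks of length $\tau$. Any later slots offer only the zero context.

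Let $\mathcal G_b$ be generated by the seed, all observations before block $b$, and the variables $(Z_{b'},I_{b'})_{b'<b}$ defined below. We maintain inductively that, given $\mathcal G_b$, the vector $\vartheta$ has a Gaussian law $N(\mu_b,\Sigma_b)$. Then
$$g=\Sigma_b^{-1/2}(\vartheta-\mu_b)$$
is standard Gaussian and independent of $\mathcal G_b$.

At the start of block $b$, draw independently $Z_b\sim\mathrm{Bernoulli}(p)$, an index $I_b$ uniform on $\{1,\dots,K'\}$, and $\xi_0,\dots,\xi_{K'}\sim N(0,I_D)$. Set
$$y=\alpha g+\sqrt{1-\alpha^2}\,\xi_0,\qquad u_i=\begin{cases}y&\text{if }Z_b=1\text{ and }i=I_b,\\ \xi_i&\text{otherwise,}\end{cases}\qquad z_i=\frac{u_i}{4\sqrt D}.$$
The block offers a *safe* arm with context $0$, and $K'$ *risky* arms with contexts
$$\Big(\frac{-2\Delta-\langle z_i,\mu_b\rangle}{4H},\ z_i\Big),\qquad i=1,\dots,K' .$$
The mean of risky arm $i$ is
$$\langle z_i,\Sigma_b^{1/2}g\rangle-2\Delta. \tag{13}$$
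If $Z_b=1$, arm $I_b$ is called *planted*. The block is *open* until $m$ risky pulls have been made in it. Its remaining slots offer only the safe arm.

To verify the induction, condition on $\mathcal G_b$, $Z_b$ and $I_b$. A planted vector is a linear Gaussian observation of $\vartheta$, and it multiplies the posterior covariance by $1-\alpha^2$. The other vectors $u_i$ carry no information about $\vartheta$. Each reward is a linear Gaussian observation whose covariate is determined by earlier observations and the seed. So the posterior remains Gaussian, and
$$\Sigma_{b+1}^{-1}=(1-\alpha^2)^{-Z_b}\,\Sigma_b^{-1}+\sum_{\text{risky pulls in block }b}zz^\top. \tag{14}$$
In particular, $\Sigma_b\preceq\sigma^2I_D$.

### C.2 Validity of the environment

Let $U$ be the $D\times K'$ matrix with columns $u_i$. Call block $b$ *sound* if

- (a) $\|\vartheta\|_2\le H$ and $\|\mu_b\|_2\le H$;
- (b) $\|U\|_{\mathrm{op}}\le3\sqrt D$;
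- (c) every unplanted risky arm has mean in $[-3\Delta,-\Delta]$, and a planted arm has mean in $[\Delta,200\Delta]$.

In a sound block, $\|z_i\|_2\le3/4$, and the first coordinate of each context is at most $1/2$ in absolute value. Also $\|\theta_\star\|_2\le5H\le\sqrt k$. So assumptions ii and iii hold, and there is a unique best arm, with all other gaps at least $\Delta$.

The *actual* environment follows the idealized process until the first unsound block. From the start of that block it offers only the safe arm. If $\|\vartheta\|_2>H$, it also uses the parameter $0$. This environment always satisfies the assumptions and has gap $\Delta$.

Let $E_b$ be the event that blocks $1,\dots,b$ are all sound. On $E_b$, the two processes agree through block $b$. From now on we fix $b$ and work in the idealized process. Write $\mathbb P_0$ and $\mathbb P_1$ for its laws given $Z_b=0$ and $Z_b=1$.

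**Lemma 6.** *For small enough $c_0$ and large enough $d_0$, both $\mathbb P_0(E_b^c)$ and $\mathbb P_1(E_b^c)$ are at most $1/20$.*

*Proof.* The sequence $\mu_1,\dots,\mu_b,\vartheta$ is a martingale. By Doob's inequality, (a) fails in one of the first $b$ blocks with probability at most $\sigma^2D/H^2=1/100$. By Markov's inequality, more than $200k$ blocks before $b$ are planted with probability at most $1/200$. Both events are independent of $Z_b$.

Now consider a block $b'\le b$ whose predecessors satisfy (b) and include at most $200k$ planted blocks. The following estimates hold given $\mathcal G_{b'}$, for either value of $Z_{b'}$.

The matrix $U$ is standard Gaussian. The bound $\mathbb P(\|U\|_{\mathrm{op}}>\sqrt D+\sqrt{K'}+s)\le e^{-s^2/2}$ [Davidson and Szarek, 2001] shows that (b) fails with probability at most $e^{-D/2}$.

By (14), the inequality $(1-\alpha^2)^{200k}\ge1/2$, and $Bm\le D/\sigma^2$,
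$$\operatorname{trace}(\Sigma_{b'}^{-1})\le2\big(D/\sigma^2+Bm\big)\le4D/\sigma^2 .$$
So at least $D/2$ eigenvalues of $\Sigma_{b'}^{1/2}$ are at least $\sigma/3$. By chi-squared tail bounds, except with probability $2e^{-cD}$, we have $\|g\|_2^2\le4D$ and the projection of $g$ on the corresponding eigenspace has squared norm at least $D/4$. In that case $g^\top\Sigma_{b'}^{1/2}g\in[\sigma D/12,\,4\sigma D]$, so
$$\frac{\alpha\,g^\top\Sigma_{b'}^{1/2}g}{4\sqrt D}\in[4\Delta,\,200\Delta]. \tag{15}$$

Given such a $g$, each variable $\xi_i^\top\Sigma_{b'}^{1/2}g/(4\sqrt D)$, for $0\le i\le K'$, is centered Gaussian with variance at most $\sigma^2/4$. It exceeds $\Delta$ in absolute value with probability at most
$$2e^{-2\Delta^2/\sigma^2}=2e^{-D/(8\cdot10^6k)}\le2d^{-4},$$
provided $c_0$ is small enough. If none of them does, then (13) and (15) give (c).

A union bound over at most $50d^2$ blocks shows that these failures have total probability at most $1/100$ when $d\ge d_0$. Adding the first two events proves the lemma. ∎

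### C.3 A planted block is hard to recognize

The *record* consists of the seed and all contexts, variation factors, actions and rewards through block $b$.

**Lemma 7.** *The laws of the record under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $1/20$.*

*Proof.* Put $h=(g-\alpha y)/\sqrt{1-\alpha^2}$. Then $h$ and $y$ are independent standard Gaussian vectors, independent of $\mathcal G_b$. Under both laws, $U$ and $h$ are therefore standard Gaussian, independent of each other and of $\mathcal G_b$. The past also has the same law under both.

Condition on $(\mathcal G_b,U,h)$. This fixes the contexts of the block. By (13), the mean of risky arm $i$ is
$$\Big[\sqrt{1-\alpha^2}\,\langle z_i,\Sigma_b^{1/2}h\rangle-2\Delta\Big]+\alpha\langle z_i,\Sigma_b^{1/2}y\rangle,$$
where the bracket is fixed. Under $\mathbb P_0$, the vector $y$ is conditionally standard Gaussian. Under $\mathbb P_1$, it is a uniformly chosen column of $U$.

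Suppose $\|U\|_{\mathrm{op}}\le3\sqrt D$. In both cases the conditional second-moment matrix of $y$ is at most $(9D/K')I_D$. Hence, for each $i$,
$$\mathbb E_y\,\alpha^2\langle z_i,\Sigma_b^{1/2}y\rangle^2\le\frac{9\alpha^2\sigma^2D}{K'}=\frac{9\cdot200^2\Delta^2}{K'} .$$

Let $\mathbb Q_y$ be the conditional law of the block's observations for a given $y$, and let $\mathbb Q$ be this law with $y$ replaced by $0$. Let $n_i$ be the expected number of pulls of risky arm $i$ under $\mathbb Q$, so that $\sum_in_i\le m$. The chain rule for relative entropy gives
$$\mathbb E_y\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_y)=\frac12\sum_in_i\,\mathbb E_y\,\alpha^2\langle z_i,\Sigma_b^{1/2}y\rangle^2\le4.5\cdot10^{-4}.$$
By convexity and Pinsker's inequality, each of the two mixtures over $y$ is within total variation distance $0.015$ of $\mathbb Q$. Removing the conditioning gives a distance of at most $0.03+e^{-D/2}\le1/20$. ∎

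### C.4 Regret in one block

All sums in this subsection run over the slots of block $b$. Let
$$W=\sum_t\mathbb E_0\big[L_t\mathbb 1\{a_t\text{ is risky}\}\mathbb 1_{E_b}\big].$$

**Case 1: $W\ge\tau G(q)/8$.** When $Z_b=0$ and $E_b$ holds, every risky pull has gap at least $\Delta$. The block therefore contributes at least $(1-p)\Delta W\ge\Delta\tau G(q)/16$ to the regret in the actual environment.

**Case 2: $W<\tau G(q)/8$.** Let $n=\sum_t\mathbb P_0(a_t\text{ is risky},\,E_b)$. Lemma 1 and convexity give $W\ge\tau G(n/\tau)$. Hence $n<q\tau\le m/8$. By Markov's inequality, the $\mathbb P_0$-probability that $E_b$ holds and the cap is reached is at most $1/8$.

Let $\varphi_t\in[0,1]$ be the expectation of
$$L_t\,\mathbb 1\{\text{the block is open in slot }t\text{ and }a_t\text{ is safe}\}$$
over $L_t$ alone. It is a function of the seed and the observations that precede $L_t$, so it is a function of the record. The factor $L_t$ is independent of these, of $E_b$ and of $Z_b$. By Lemma 6,
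$$\sum_t\mathbb E_0\varphi_t\ge\sum_t\mathbb P_0(\text{open in slot }t,\ E_b)-W\ge\tau\Big(1-\frac1{20}-\frac18\Big)-\frac\tau8=0.7\,\tau .$$
Lemmas 6 and 7 now give
$$\sum_t\mathbb E_1[\varphi_t\mathbb 1_{E_b}]\ge0.7\,\tau-\frac\tau{20}-\frac\tau{20}\ge\frac\tau2 .$$
When $Z_b=1$ and $E_b$ holds, the safe arm has gap at least $\Delta$ while the block is open. The block therefore contributes at least $p\Delta\tau/2$.

### C.5 Combining the results

Summing over the blocks and using $pB=\min\{B/2,k\}$, the regret averaged over the construction is at least
$$\frac\Delta{16}\min\{B\tau\,G(q),\ k\tau\}.$$
If $\tau=T$, this is at least $T\Delta G(q)/16$. Otherwise $\tau\ge m/(16q)$, and then
$$B\tau\ge\frac12\min\Big\{T,\frac D{16\sigma^2q}\Big\}\ge c\min\Big\{T,\frac{d^2}{kq\Delta^2}\Big\},\qquad k\tau\ge\frac{c\,\kappa k}{q\Delta^2}.$$
In both cases the average regret is at least $c\,\psi(\Delta,k,q)$. Some realization of $\vartheta$ and of all the variables $Z_b$, $I_b$, $\xi_i$ attains at least the average. Fixing it proves Proposition 1. ∎

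To prove Theorem 2, enlarge $d_0$ so that $c_0d/\log d\ge1$ for all $d\ge d_0$.

For $d\ge d_0$, apply Proposition 1 with $k=\min\{k_q,\,c_0d/\log d\}$. Since $c_0k_q/\log d\le k\le k_q$,
$$\psi(\Delta,k,q)\ge\frac{c_0}{\log d}\,\psi(\Delta,k_q,q).$$
By Lemma 2, we can choose $q$ so that $\psi(\Delta,k_q,q)\ge\Psi(\Delta)/2$.

For $d<d_0$, we have $\Psi(\Delta)\le d_0^2/\Delta$, so a lower bound of $c/\Delta$ suffices. Offer the contexts $0$ and $e_1$ in every slot, with $\theta_\star=\pm\Delta e_1$. During the first $\lfloor1/(4\Delta^2)\rfloor\le T$ slots, the two laws of the observations have relative entropy at most $1/2$, and hence total variation distance at most $1/2$.

Let $\varphi_t\in[0,1]$ now be the expectation of $L_t\mathbb 1\{x_t=e_1\}$ over $L_t$. In each of these slots, the two regrets sum to
$$\Delta\,(1-\mathbb E_+\varphi_t+\mathbb E_-\varphi_t)\ge\Delta/2 .$$
So one of the two environments has regret at least $c/\Delta$. ∎

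## D Proofs for the Corollaries and Theorem 3

**Proof of Corollary 1.** For $q\ge\rho$, the middle term of (1) is at most $d\sqrt{\kappa/\rho}/\Delta$. For $q\le\rho$, we have $G(q)=\omega q$, and the third term equals $\omega d^2/\Delta$. In that range, the first term times the square of the second equals $\omega^2\kappa d^2T/\Delta$. This proves the upper bound.

For the lower bound, Lemma 2 gives $\Psi(\Delta)\ge d\sqrt\kappa/\Delta$, which settles the case $\omega=0$. If $\omega>0$, let $q^\star=\big(d\sqrt\kappa/(T\Delta^2\sqrt\omega)\big)^{2/3}$. Then
$$T\Delta\,\omega q^\star=\frac{d\sqrt{\kappa\omega/q^\star}}\Delta=\Big(\frac{\omega^2\kappa d^2T}\Delta\Big)^{1/3}. \tag{16}$$
If $q^\star\le1$, evaluate (1) at $q^\star$ and use $G(q)\ge\omega q$. If $q^\star>1$, the value in (16) is at most $d\sqrt\kappa/\Delta$. ∎

**Proof of Corollary 2.** The hypothesis gives $G(q)\asymp q^{1+1/\gamma}$ on $(0,1]$. After multiplication by $\Delta$, the three terms of (1) have orders
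$$T\Delta^2q^{1+1/\gamma},\qquad d\sqrt\kappa\,q^{(1-\gamma)/(2\gamma)},\qquad d^2q^{1/\gamma}.$$
If $\gamma\le1$, all three are nondecreasing, and the supremum is attained at $q=1$.

If $\gamma>1$, the middle term decreases and the other two increase. The middle term meets the first at $q=(d\sqrt\kappa/(T\Delta^2))^{2\gamma/(3\gamma+1)}$ and the third at $q=(\sqrt\kappa/d)^{2\gamma/(\gamma+1)}$. Both points lie in $(0,1]$. The supremum is the smaller of the values at these two points. ∎

**Proof of Corollary 3.** Here $G(q)=q$, so the third term of (1) is $d^2/\Delta$. The first term increases in $q$ and the second decreases. They meet at the point $q^\star\le1$ given by (16) with $\omega=1$, which proves the formula.

For the last claim, apply Proposition 1 with $k=1$ and $q=\kappa/d^2$. Then $\psi(\Delta,1,q)=d^2/\Delta$. For $d<d_0$, use the two-point argument in Appendix C.5. ∎

**Proof of Theorem 3.** The variant maintains a single ridge estimator, so it runs in polynomial time. We may assume $\Delta\le2$. Equations (9) and (10), Lemma 4, and the bound $\mathrm{Err}_{j,0}\le1$ hold with the same proofs. In particular, for $k\ge1$,
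$$\mathrm{Cost}_{j,k}\le C\ell^3\,\frac{d^2G(q)}{q\varepsilon_j^2}.$$

For the ridge estimator, (8) shows that the conditional mean of $\delta_t$ is at most $w_t^2-b_t^2/2$. The potential is nonnegative and initially at most $d$. With (7), this gives
$$\mathbb E\sum_tb_t^2\le2(d+2\Gamma).$$

If scale $j$ errs at a level $k\ge1$, then an arm with $b_t^2>\varepsilon_j^2$ is pulled with conditional probability at least $q/(2JK)$. Hence
$$\sum_{k\ge1}\mathrm{Err}_{j,k}\le\frac{4JK(d+2\Gamma)}{q\varepsilon_j^2}.$$
Substituting these bounds into (10), and using $\sum_{j:\,8\varepsilon_j\ge\Delta}1/\varepsilon_j\le16/\Delta$, completes the proof. ∎
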